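# Lower Bounds for Term-based Verification of Permutations with Symbolic Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cailler, Delorme, Perdrix and Tourret gave a finite, terminating and confluent rewriting system for terms built from identities $\mathrm{id}_n$ and swaps $\sigma_{n,m}$ with numerical indices. We show that their completeness theorem does not extend to indices that are affine expressions in parameters, where two terms are equivalent if they denote the same permutation for all parameter values. Without case analysis on the parameters, no finite system of rules sound in every PROP is complete, whatever its side conditions, even for two parameters. With arbitrary case analysis, and an unrestricted number of parameters, some equivalences with $N$ indices need $2^{\Omega(N)}$ different affine expressions as indices in their derivations, and $2^{O(N)}$ always suffice. Deciding equivalence is coNP-complete. The two unconditional lower bounds come from interpreting terms as permutations of Apéry sets.

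## 1 Introduction

String diagrams are often stated for an unspecified number of wires. A lemma about quantum circuits may move a register of $n$ qubits past a register of $m$ qubits, and is meant to be proved once for all $n$ and $m$. In a proof assistant, the types of such diagrams are arithmetic expressions, and composing two diagrams may rely on an equality such as $n+m=m+n$ [14].

Cailler, Delorme, Perdrix and Tourret [5] develop a term-based approach to diagrammatic equivalence, with the aim of certifying quantum circuits. For permutations, they give a rewriting system $\mathcal R_0$ that, after a preprocessing step, reduces all terms denoting the same permutation to one canonical form. Their syntax seems ready for symbolic widths. The terms $\mathrm{id}_n$ and $\sigma_{n,m}$ are primitive, and the rules compute new indices by affine operations under linear side conditions. Their completeness theorem, however, concerns numerical indices. We ask whether $\mathcal R_0$, or any other finite system, can do the same for affine expressions, and what it costs if case analysis is allowed.

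**Contributions.** An *identity* is an equation between permutation terms with affine indices that holds for all parameter values. We prove three results.

1. For each $q\ge1$ there is an identity with two parameters and $O(q)$ indices that cannot be derived without case analysis from rules of size less than $q/4$ (Theorem 12). The rules may be any that are sound in every PROP, with arbitrary side conditions. Intermediate terms have affine indices.
2. For each $n\ge1$ there is an identity with $O(n)$ parameters, $O(n)$ indices and coefficients at most $6$ whose derivations need $2^n-1$ different affine forms as indices, even if a separate derivation is chosen for every parameter value (Theorem 15). For an identity with $N$ indices, $17^N$ forms suffice (Theorem 17).
3. Recognizing identities is coNP-complete when the number of parameters is part of the input (Theorem 18).

The coherence equations never create a gate, so the lower bounds hold in the free PROP over every signature. The first two results share one idea: if a derivation avoids the indices $1,\dots,d$, it is also sound for a nonstandard interpretation, in which a register is not an interval of wires.

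**Related Work.** Completeness for numerical indices goes back to Mac Lane [15], with rewriting proofs by Lafont [13] and, on terms, in [5]. Polynomial bounds on numbers of steps are known for reduced expressions of a permutation [3] and for connected planar diagrams [11]. Structural equalities are automated in Rocq in [7,17], and encoded in first-order logic with linear arithmetic in [6]. Registers of arbitrary size appear in VyZX [14] and in scalable notations [8]. Symmetric monoidal categories whose objects form a free commutative monoid are also studied in Petri net semantics [18]. We know of no earlier lower bound for deriving an equation for all widths at once.

Several ingredients are borrowed. The sets we use are Apéry's [1], and their decomposition is a discrete analogue of the one behind Arveson's product systems [2]. Expressing a conjunction by non-commuting permutations follows Barrington [4]. Combining a rotation with partial exchanges of rows follows the lamplighter constructions in groups of interval exchanges [10].

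**Outline of the Paper.** Section 2 defines parametric terms and their derivations. Section 3 introduces the nonstandard interpretation. Sections 4 and 5 treat rewriting without and with case analysis. Section 6 gives the complexity of the decision problem, and Section 7 concludes.

## 2 Background

### 2.1 Terms and Derivations

Terms are built from typed generators, identities $\mathrm{id}_n:n\to n$ and swaps $\sigma_{n,m}:n+m\to n+m$, using sequential composition $;$ and parallel composition $\otimes$. All terms are well typed. We use the *coherence equations* of [5], where $t:n\to m$ in (1) and (9).

$$
\begin{aligned}
&(1)\quad \mathrm{id}_n;t=t=t;\mathrm{id}_m\\
&(2)\quad (t;u);v=t;(u;v)\\
&(3)\quad (t\otimes u)\otimes v=t\otimes(u\otimes v)\\
&(4)\quad \mathrm{id}_{n+m}=\mathrm{id}_n\otimes\mathrm{id}_m\\
&(5)\quad t\otimes\mathrm{id}_0=t=\mathrm{id}_0\otimes t\\
&(6)\quad (u_1;u_2)\otimes(v_1;v_2)=(u_1\otimes v_1);(u_2\otimes v_2)\\
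&(7)\quad \sigma_{n,0}=\mathrm{id}_n=\sigma_{0,n}\\
&(8)\quad \sigma_{n,m};\sigma_{m,n}=\mathrm{id}_{n+m}\\
&(9)\quad (t\otimes\mathrm{id}_k);\sigma_{m,k}=\sigma_{n,k};(\mathrm{id}_k\otimes t)\\
&(10)\quad \sigma_{n+k,m+\ell}=(\mathrm{id}_n\otimes\sigma_{k,m}\otimes\mathrm{id}_\ell);(\sigma_{n,m}\otimes\sigma_{k,\ell});(\mathrm{id}_m\otimes\sigma_{n,\ell}\otimes\mathrm{id}_k)
\end{aligned}
$$

A *derivation* is a sequence of terms, each obtained from the previous one by applying one equation to a subterm, in either direction. The *indices* of a term or derivation are the subscripts of its identities and swaps.

Each leaf of a term has one or two *blocks* of wires. An identity has one block, a swap has its two registers, and a generator has its inputs and its outputs.

A *permutation term* contains no generator. Its domain and codomain agree, and we call this number its *width*. A term of width $n$ denotes a permutation of $\{0,\dots,n-1\}$. In particular, $\sigma_{n,m}$ sends $z$ to $z+m$ if $z<n$, and to $z-n$ otherwise. The coherence theorem [5,15] states that two permutation terms are joined by a derivation exactly when they denote the same permutation.

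### 2.2 Parametric Equivalence

**Definition 1 (identity).** A *parametric term* is a permutation term whose indices are affine forms in $k$ parameters with coefficients in $\mathbb N$. Typing uses equality of forms. Its instance at a valuation $x\in\mathbb N^k$ is written $t(x)$. An equation $s=t$ between parametric terms of the same width is an *identity* if $s(x)$ and $t(x)$ denote the same permutation for all $x$. It is *homogeneous* if all its indices have constant term zero.

The restriction on coefficients loses nothing, since every affine form mapping $\mathbb N^k$ into $\mathbb N$ satisfies it. To treat all finite rewriting systems together, we retain only the size of their rules.

**Definition 2 (uniform derivation).** Let $L$ and $R$ be terms over auxiliary generators that are joined by a derivation and have at most $B$ blocks in total. Let $\theta$ substitute permutation terms of the right widths for these generators. Replacing a subterm $L\theta$ by $R\theta$ is a *$B$-step*.

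A *uniform $B$-derivation* is a sequence $t_0,\dots,t_\ell$ of parametric terms such that $t_i(x)$ and $t_{i+1}(x)$ are related by a $B$-step for every $i<\ell$ and every $x$.

The auxiliary generators act as term variables. Consider any finite system of rule schemes whose admissible instances are sound in every PROP, such as the coherence equations or $\mathcal R_0$. It performs only $B$-steps for some fixed $B$, however it computes indices and whatever side conditions it tests. Rewriting a parametric term without case analysis means applying a rule only when it applies at every valuation, and this yields a uniform $B$-derivation.

With case analysis, the derivation may depend on the valuation. We allow any such dependence and count only the expressions used as indices.

**Definition 3 (support).** A *support* of an identity $s=t$ is a finite set $F$ of affine forms with rational coefficients such that, for every $x$, some derivation from $s(x)$ to $t(x)$ has all its indices in $\{f(x):f\in F\}$.

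A form in $F$ may be negative or fractional at valuations where it is not used. An index involving a minimum or a truncated subtraction is counted through its affine pieces.

### 2.3 Notations

We write $u^q$ and $u^{\otimes q}$ for the sequential and parallel composition of $q$ copies of $u$. The *mirror* $u^\dagger$ reverses all sequential compositions and replaces each $\sigma_{n,m}$ by $\sigma_{m,n}$. The linear part of an affine form $f$ is $\bar f=f-f(0)$. Finally, let

$$X(p,h,g,r)=\mathrm{id}_p\otimes\big(\sigma_{h,g+h};(\sigma_{g,h}\otimes\mathrm{id}_h)\big)\otimes\mathrm{id}_r .$$

Among five consecutive registers of sizes $p,h,g,h,r$, this term exchanges the second and the fourth.

## 3 Derivations that Avoid Small Indices

### 3.1 Interpretation over a Submonoid

Let $P$ be a submonoid of $(\mathbb N,+)$. The *Apéry set* of $n\in P$ is $[n]=P\setminus(n+P)$. For $n,m\in P$, the inclusions $P\supseteq n+P\supseteq n+m+P$ give

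$$[n+m]=[n]\sqcup(n+[m]).\tag{11}$$

**Definition 4 ($P$-interpretation).** A permutation term of width $n$ with all its indices in $P$ acts on $[n]$ as follows.

- An identity acts trivially, and $u;v$ acts as $u$ followed by $v$.
- If $u,v$ have widths $n,m$, then $u\otimes v$ sends $z\in[n]$ to $u(z)$, and sends $n+z$ to $n+v(z)$ for $z\in[m]$.
- The swap $\sigma_{n,m}$ sends $z\in[n]$ to $m+z$, and sends $n+z$ to $z$ for $z\in[m]$.

For $P=\mathbb N$ this is the usual interpretation.

**Lemma 5.** A derivation between permutation terms with all its indices in $P$ preserves the $P$-interpretation.

*Proof.* By (11), every element of $[n_1+\dots+n_r]$ is uniquely of the form $n_1+\dots+n_{i-1}+z$ with $z\in[n_i]$. Write it as $(i,z)$. These coordinates are compatible with grouping consecutive summands. A parallel composition acts on each summand separately, and a swap reorders the summands while keeping $z$. Since $[0]$ is empty, (1)–(7) follow.

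Both sides of (8) leave the two summands in their original order. Both sides of (9) apply $t$ to the first summand and move it behind the second. Both sides of (10) reorder $(n,k,m,\ell)$ into $(m,\ell,n,k)$. The interpretation is compositional, so it is also preserved by steps inside a context. ∎

For $d\ge1$, we use the monoid $P_d=\mathbb N\setminus\{1,\dots,d\}$. For $n>d$, the definition of $[n]$ gives

$$\{z\in P_d:z<n\}\subseteq[n],\qquad n\notin[n],\qquad n+d\in[n].\tag{12}$$

**Example 6.** In $P_1$ we have $[3]=\{0,2,4\}$. This register contains the wires $2$ and $4$ but not the wire between them.

### 3.2 Equations from Tests

We now express by an equation that three sets of wires have no common element. All forms in this subsection have coefficients in $\mathbb N$ and constant term zero.

**Definition 7 (test).** A *test* of width $W$ is a pair $T=(u,h)$, where $u$ is a parametric term of width $W$ and both $h$ and $W-h$ are such forms. Given $P$ and a valuation with coordinates in $P$, the test *accepts* $z\in[W]$ if $u(z)\in[h]$.

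For three tests $T_i=(u_i,h_i)$ of width $W$, where $i=0,1,2$, put

$$E_i=u_i^{\otimes4}\ ;\ X\big(iW,\ h_i,\ W-h_i,\ (3-i)W-h_i\big)\ ;\ (u_i^\dagger)^{\otimes4}.$$

Let $D(T_0,T_1,T_2)$ be the homogeneous equation

$$E_1;E_0;E_1;E_2\ =\ E_2;E_1;E_0;E_1 .$$

**Lemma 8.** Let $T_0,T_1,T_2$ be tests of width $W$.

1. If, for $P=\mathbb N$ and every valuation, no element is accepted by all three tests, then $D(T_0,T_1,T_2)$ is an identity.
2. If, for $P=P_d$ and a valuation $x$ with coordinates in $P_d$, some element is accepted by all three tests, then every derivation of the instance at $x$ has an index in $\{1,\dots,d\}$.

*Proof.* Fix $P$ and a valuation with coordinates in $P$. All indices of the instance then lie in $P$. View $iW+z\in[4W]$ as the entry in row $i\in\{0,1,2,3\}$ and column $z\in[W]$. Since $u_i^\dagger$ acts as the inverse of $u_i$, the term $E_i$ exchanges rows $i$ and $i+1$ in the columns accepted by $T_i$, and fixes everything else.

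In a column accepted by $T_0$ and $T_1$, the term $E_1;E_0;E_1$ acts as the transposition $(0\ 2)$, which does not commute with $(2\ 3)$. In any other column it acts trivially or as $(0\ 1)$, and so commutes with $(2\ 3)$. Hence the two sides agree exactly when no column is accepted by all three tests. This proves the first claim, and the second follows from Lemma 5. ∎

## 4 Term Rewriting without Case Analysis

We first show that a small rule can be derived using indices that are small combinations of its own block sizes. We then construct identities for which these combinations are not enough.

### 4.1 Bundling Wires

Consider a derivation between terms that may contain generators. Each term variable occurs once on each side of (1)–(10). We can therefore follow the occurrences of generators along the derivation, and we rename them apart.

A *wire* runs from a source (an input of the whole term or an output of a generator) to a target (an output of the whole term or an input of a generator). The equations preserve these connections, so all terms of the derivation have the same wires.

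Give each wire $z$ a weight $w(z)\in\mathbb N$. Let $t[w]$ be obtained by replacing each block size by the total weight of the block, retyping generators accordingly. This is the usual cabling operation. Every typing constraint, and every relation between indices in (1)–(10), says that a list of wires is empty, equals another list, or is the concatenation of two lists. Such relations survive weighting, so weighting maps derivations to derivations.

Let $s$ and $t$ have $N$ blocks in total, of sizes $\beta_1,\dots,\beta_N$. Call a number *simple for $(s,t)$* if it equals $\sum_i\lambda_i\beta_i$ with integers $|\lambda_i|\le4$.

**Lemma 9.** Suppose that $s$ and $t$ are joined by a derivation. Then there are terms $s',t'$ with at most $N$ wires, also joined by a derivation, and positive weights $w$ such that $s=s'[w]$ and $t=t'[w]$. Moreover, every run of consecutive wires in a block of $s'$ or $t'$ has a total weight that is simple for $(s,t)$.

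*Proof.* Mark the first wire of every nonempty block of $s$ and $t$. At most $N$ wires are marked. The first input of any subterm is marked, since it is first in the block that it enters.

An unmarked wire $z$ therefore has a predecessor $z^-$ at its source. Follow the two wires in $s$ or in $t$. They could separate only on entering some $u\otimes v$, with $z$ the first input of $v$, or on entering a swap, with $z$ first in the second block. In both cases $z$ would be marked. So $z^-$ and $z$ stay adjacent and lie in the same blocks.

A *bundle* consists of a marked wire and the maximal run of unmarked wires following it at its source. We have shown that every block is a concatenation of bundles. Let $s',t'$ be obtained by giving weight $1$ to marked wires and $0$ to the others, and let $w(z)$ be the size of the bundle of $z$. This proves the first statement.

For a wire $z$ in a block $A$, let $\pi(z,A)$ be its position in $A$, counted from $0$, and let $\pi(z)$ be its position at its source. Follow $z$ from its source to $A$, recording its position relative to the current subterm. This position changes only as follows:

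- entering the factor $v$ of $u\otimes v$ subtracts $\mathrm{dom}(u)$, and leaving it adds $\mathrm{cod}(u)$;
- crossing $\sigma_{n,m}$ adds $m$ or subtracts $n$;
- if $A$ is the second block of $\sigma_{n,m}$, we finally subtract $n$.

The subterms $u$ in the first item are not visited by $z$, although their parents are, so they are pairwise disjoint. Each of $\mathrm{dom}(u)$ and $\mathrm{cod}(u)$ is a sum of sizes of distinct blocks of $u$. The swaps in the other items are distinct and lie outside these subterms. Hence $\pi(z,A)-\pi(z)$ is a combination of the $\beta_i$ with coefficients in $\{-1,0,1\}$.

If $z$ is marked, then $\pi(z,A_0)=0$ for some block $A_0$. Thus $\pi(z,A)$ is a combination with coefficients in $[-2,2]$. The size of a nonempty run of bundles in $A$ is $\pi(z',A)-\pi(z,A)$ or $|A|-\pi(z,A)$, with $z,z'$ marked. It is therefore simple. ∎

**Corollary 10.** A $B$-step from $u$ to $v$ using the pair $(L,R)$ can be replaced by a derivation in which every index either occurs in $u$ or is a sum of at most $B$ positive numbers that are simple for $(L,R)$.

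*Proof.* Apply Lemma 9 to $(L,R)$ and weight a derivation from $L'$ to $R'$. There are at most $B$ wires. Each lies in some block, so its weight is simple. Then apply the substitution and restore the context, whose indices all occur in $u$. ∎

### 4.2 No Finite System Is Complete

Take two parameters $a,b$. For $q\ge1$, put $W=4a+b$ and $u=(\sigma_{4a,b})^{q+1}$. Let $J_q$ be the equation $D(T_0,T_1,T_2)$ for

$$T_0=(\mathrm{id}_W,\ a),\qquad T_1=(u;\sigma_{a,3a+b},\ a),\qquad T_2=(u;u,\ a).$$

It has $O(q)$ indices. Its width is $16a+4b$, independently of $q$.

**Lemma 11.** The equation $J_q$ is an identity. If $a\ge3$ and $b=4qa+1$, every derivation of its instance contains the index $1$.

*Proof.* For $P=\mathbb N$, the term $u$ is a translation modulo $W$. Hence $z+u^2(z)\equiv2u(z)\pmod W$. If all three tests accept $z$, then $z<a$, $a\le u(z)<2a$ and $u^2(z)<a$. This gives

$$0\le z+u^2(z)<2a\le2u(z)<W,$$

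which contradicts the congruence.

Now take $P=P_1$ and the stated valuation, and let $z\in\{a-1,a\}$. By (12), the first swap of $u$ sends $z$ to $z+1+4qa$. Each of the remaining $q$ swaps subtracts $4a$, since the result stays in $P_1$. Thus $u(a-1)=a$ and $u(a)=a+1$.

The terms of the three tests therefore send $a-1$ to $a-1$, $0$ and $a+1$. All three values lie in $[a]$ by (12). Lemma 8 gives both claims. ∎

In particular, the coherence equations cannot derive $J_1$ through parametric terms. Their indices would be bounded by the width, hence of the form $ia+jb$ with $i,j\in\mathbb N$, and none of these equals $1$ at $(a,b)=(3,13)$. Adding finitely many rules does not restore completeness.

**Theorem 12.** If $4B<q$, the identity $J_q$ has no uniform $B$-derivation. Hence no finite system of rules sound in every PROP derives all identities in two parameters without case analysis.

*Proof.* Suppose that $t_0,\dots,t_\ell$ is such a derivation. Every term in it has width $16a+4b$. So each index, and the width of each subterm, has the form $ia+jb$ with $0\le i\le16$ and $0\le j\le4$.

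We first bound the possible values of $q$ using a single valuation. Take $a=16B+2$ and $b=4qa+1$. Every block size in the resulting $B$-steps is the value of one of the forms above. So every number that is simple for one of these steps equals $ia+jb$, with $|i|\le64B$ and $|j|\le16B$.

Expand all steps by Corollary 10. By Lemma 11, the resulting derivation contains the index $1$. No index of any $t_i$ has value $1$, so some sum of positive simple numbers equals $1$. Some simple number therefore equals $1$:

$$(i+4qj)\,a=1-j .$$

Since $|1-j|<a$, this forces $j=1$ and $i=-4q$.

It remains to bound $|i|$ by $16B$. The number in question is the weight of a single bundle, because this is how the summands arise in Corollary 10. Use the expression for it from the proof of Lemma 9, with the following choice of block.

If the bundle starts at a generator, take its output block. If it starts at an input of the rule, use positions among the inputs of the rule directly. In either case, the weight is $\pi(z')-\pi(z)$ or $\omega-\pi(z)$, where $z,z'$ are marked and $\omega$ is the width of a subterm of some $t_i$.

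Each marked wire travels from its source to the start of a block of $L$ or $R$. Measure its position from the top of the whole rule. Since all auxiliary generators have equal domain and codomain, this position changes only when the wire crosses a swap, and then by one index. The position of the start of any block is a form bounded by the total width. Thus, if the wire crosses $r$ swaps before reaching its block, $\pi(z)$ is a sum of $r$ signed indices and one difference of two such positions. Its coefficient of $a$ has absolute value at most $16(r+1)$.

Each crossed swap has two blocks, the block reached is a further one, and the other side of the rule has at least one. Hence $2r+2\le B$, and the coefficient is at most $8B$ in absolute value. The same bound holds for $\omega$, since $B\ge2$. Likewise, the coefficients of $b$ are at most $2B$ in absolute value.

The bundle weight can therefore be written $ia+jb$ with $|i|\le16B$ and $|j|\le4B$. As shown above, $i=-4q$. This gives $q\le4B$, a contradiction. ∎

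The bound is optimal up to a constant factor, since $J_q$ itself is a single $O(q)$-step.

## 5 Term Rewriting with Case Analysis

### 5.1 An Exponential Lower Bound

Take the $2n+2$ parameters $a,c,m_1,\dots,m_n,p_1,\dots,p_n$. Put

$$M=\sum_i m_i,\qquad W=a+c+2M+\sum_i p_i,$$

$$\iota_i=\mathrm{id}_{p_i}\otimes\sigma_{W-p_i-m_i,\ m_i},\qquad u=\iota_1;\dots;\iota_n .$$

The layer $\iota_i$ lifts the last $m_i$ wires to position $p_i$. For $m_i=1$ it is a toboggan layer in the sense of [5]. Let $H_n$ be the equation $D(T_0,T_1,T_2)$ for

$$
\begin{aligned}
T_0&=(\mathrm{id}_W,\ a),\\
T_1&=(u;\sigma_{a+c,\,W-a-c},\ W-a-c),\\
T_2&=(u;\sigma_{c,\,W-c};u,\ a+c).
\end{aligned}
$$

It has $O(n)$ indices, all with coefficients in $\{0,\dots,6\}$. With each index written as a vector of coefficients, its length is $O(n^2)$.

For a nonempty set $S\subseteq\{1,\dots,n\}$ and an integer $r\ge3$, let $y_{S,r}$ be the valuation

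$$m_i=r^i,\qquad a=r^{n+1},\qquad c=\sum_{i\in S}r^i-1,\qquad p_i=\begin{cases}0&\text{if } i\in S,\\ r^{n+1+i}&\text{otherwise.}\end{cases}$$

**Lemma 13.** The equation $H_n$ is an identity. For every $d\ge1$, every derivation of its instance at $d\,y_{S,r}$ has an index in $\{1,\dots,d\}$.

*Proof.* First take $P=\mathbb N$ and any valuation. Let $\varphi_i:\mathbb N\to\mathbb N$ fix every $z<p_i$ and add $m_i$ to every $z\ge p_i$. The composite $\varphi=\varphi_n\circ\dots\circ\varphi_1$ is increasing and satisfies $\varphi(z)\le z+M$. Since $\iota_i$ agrees with $\varphi_i$ below $W-m_i$, the term $u$ agrees with $\varphi$ below $W-M$.

Suppose that $T_0$ and $T_1$ accept $z$. Then $z<a$ and $\varphi(z)\ge a+c$. The swap $\sigma_{c,W-c}$ sends $\varphi(z)$ to $z'=\varphi(z)-c$, and

$$z<a\le z'<a+M\le W-M .$$

Hence $u(z')=\varphi(z')\ge\varphi(z)\ge a+c$, so $T_2$ does not accept $z$.

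Now take $P=P_d$ and the valuation $d\,y_{S,r}$. Its coordinates are $0$ or at least $2d$, so they lie in $P_d$. It also satisfies

$$a>2d,\qquad \sum_{i\in S}m_i=c+d,\qquad p_i>a+M\quad(i\notin S).$$

Follow $z\in\{a-d,a\}$ through $u$. Inductively, its position is greater than $d$ and at most $a+M$. If $i\notin S$, the position lies in $[p_i]$ by (12), so $\iota_i$ fixes it. If $i\in S$, then $p_i=0$ and the position lies in $[W-m_i]$, so $\iota_i$ adds $m_i$. Thus $u(z)=z+c+d$.

The terms of the three tests send $a-d$ to

$$a-d\in[a],\qquad 0\in[W-a-c],\qquad a+c+d\in[a+c],$$

where the memberships follow from (12). Lemma 8 gives both claims. ∎

A support could supply the indices $1,\dots,d$ through constant forms. The next lemma shows that constants do not help.

**Lemma 14.** Let $F$ be a support of a homogeneous identity $s=t$. Let $x$ be a valuation at which the width $\omega$ is positive and $\bar f(x)$ is an integer for all $f\in F$. Then some derivation from $s(x)$ to $t(x)$ has all its indices in $\{\bar f(x):f\in F\}$.

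*Proof.* Choose $C\ge1$ with $|f(0)|\le C$ for all $f\in F$, and an integer $Q>3C\omega$. Let $t_0,\dots,t_\ell$ be a derivation supported by $F$ at the valuation $Qx$.

Each of its indices has the form $j=Q\bar f(x)+f(0)$. Let $\bar\jmath=\bar f(x)$, which is the integer nearest to $j/Q$. Call $j-Q\bar\jmath$ the *error* of $j$. Its absolute value is at most $C$.

Let $\bar t_i$ be obtained by replacing each index $j$ by $\bar\jmath$. Homogeneity gives $\bar t_0=s(x)$ and $\bar t_\ell=t(x)$. We show by induction that the $\bar t_i$ are well typed, have width $\omega$, and form a derivation.

Assume this up to $\bar t_i$, and let $v$ be a subterm of $t_i$. Descend from the root, keeping both sides of every $\otimes$ and one side of every sequential composition, namely the side containing $v$ when there is one. The indices reached sum to $Q\omega$, and those inside $v$ sum to $\mathrm{dom}(v)$. After rounding, the same two sums are $\omega$ and $\mathrm{dom}(\bar v)$.

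The errors of the indices reached thus sum to $0$. A negative error requires $\bar\jmath\ge1$, which holds for at most $\omega$ of them. So the negative errors total at least $-C\omega$, and the positive errors total at most $C\omega$. It follows that

$$|\mathrm{dom}(v)-Q\,\mathrm{dom}(\bar v)|\le C\omega .$$

The step from $t_i$ to $t_{i+1}$ is legal because of relations of the forms $j=0$, $j=j'$ and $j=j'+j''$. These relate indices and widths of the subterms substituted for term variables, and all those subterms occur in $t_i$. Each relation has total error at most $3C\omega<Q$, so it still holds after rounding. The same equation therefore rewrites $\bar t_i$ into $\bar t_{i+1}$, which is well typed and has width $\omega$. ∎

**Theorem 15.** Every support of $H_n$ has at least $2^n-1$ elements.

*Proof.* Let $F$ be a support, and let $d$ be a common denominator of all coefficients in $F$. Fix a nonempty set $S$. For each $r\ge3$, Lemmas 13 and 14, applied at $d\,y_{S,r}$, give some $f\in F$ with

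$$0<\bar f(y_{S,r})\le1 .$$

Since $F$ is finite, a single form $f_S$ satisfies this for infinitely many $r$. The value $\bar f_S(y_{S,r})$ is a polynomial in $r$ that is bounded on an infinite set of integers. It is therefore constant, and this constant is positive.

Let $\gamma$ and $\mu_i$ be the coefficients of $c$ and $m_i$ in $f_S$. The constant term of the polynomial is $-\gamma$, so $\gamma\ne0$. For $1\le i\le n$, the coefficient of $r^i$ is $\mu_i+\gamma$ if $i\in S$, and $\mu_i$ otherwise. These coefficients vanish, so $S=\{i:\mu_i\ne0\}$. Hence $S\mapsto f_S$ is injective. ∎

The bound carries over to any fixed library of rules. A *$B$-certificate* of $s=t$ is a finite set $\mathcal C$ of lists of at most $B$ rational affine forms with the following property. For every $x$, the terms $s(x)$ and $t(x)$ are joined by $B$-steps, and the list of block sizes of each step is the value at $x$ of a member of $\mathcal C$.

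Thus $|\mathcal C|$ counts symbolic instances of rules. Reusing an instance, changing its context, splitting cases and reasoning in arithmetic are all free.

**Corollary 16.** For fixed $B$, every $B$-certificate of $H_n$ has $\Omega(2^n)$ members.

*Proof.* Expand every step by Corollary 10. Each index is then the value of an index of $H_n$, or of a combination of the forms in one list with integer coefficients in $[-4B,4B]$. This gives a support with at most $|\mathcal C|(8B+1)^B+O(n)$ elements. Apply Theorem 15. ∎

### 5.2 A Matching Upper Bound

**Theorem 17.** Every identity with $N$ index occurrences has a support with at most $17^N$ elements. Hence the worst-case size of a smallest support, over identities with at most $N$ index occurrences, is $2^{\Theta(N)}$.

*Proof.* Let $f_1,\dots,f_N$ be the indices of the identity $s=t$. Let $F$ consist of the forms $\sum_i\lambda_if_i$ with integers $|\lambda_i|\le8$.

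Fix $x$ and apply Lemma 9 to $s(x)$ and $t(x)$, obtaining $s',t',w$. It suffices to join $s'$ and $t'$ by a derivation in which every block is a run in a block of $s'$ or $t'$, or has at most two wires. After weighting, every index is then a sum of at most two simple numbers, and hence the value of a form in $F$.

First use (4), (7) and (10) to split the leaves of $s'$ and $t'$ until only $\mathrm{id}_0$, $\mathrm{id}_1$ and $\sigma_{1,1}$ remain. Every block created is a run in an original block. Call terms with these leaves *elementary*. As in the simplified encoding of [6], they can be compared without large indices, as follows.

Put $I_0=\mathrm{id}_0$ and $I_{k+1}=\mathrm{id}_1\otimes I_k$. Equations (3) and (5) give $I_k\otimes I_\ell=I_{k+\ell}$. For elementary $v$ of width $k$, the laws $I_k;v=v=v;I_k$ follow by induction on $v$, with indices at most $2$. The leaves use (1), (4) and (5), and the compositions use (2) and (6).

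With (6), these laws turn $v$ into $I_k$ or a sequence of layers $\tau_i=I_i\otimes\sigma_{1,1}\otimes I_{k-i-2}$. The symmetric group is presented on these generators by the relations [9]

$$\tau_i;\tau_i=I_k,\qquad \tau_i;\tau_j=\tau_j;\tau_i\ \ (|i-j|\ge2),\qquad \tau_i;\tau_{i+1};\tau_i=\tau_{i+1};\tau_i;\tau_{i+1}.$$

The first follows from (8) and the second from (6). The third is (9) for $t=\sigma_{1,1}$ and one additional wire, after splitting $\sigma_{2,1}$ by (10) and (7). All three use indices at most $2$. Since $s'$ and $t'$ denote the same permutation, this completes the derivation.

The last claim follows from Theorem 15. ∎

## 6 Complexity of Parametric Equivalence

The previous bounds concern rewriting. The next result gives a conditional bound for certificates in any format.

**Theorem 18.** Deciding whether an equation between parametric terms is an identity is coNP-complete, with coefficients written in unary or in binary.

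*Proof.* To refute an equation of width $W$, follow an unknown input $z$ through both terms. Guess the side that it enters at each $\otimes$ and the block that it enters at each swap. Its position stays affine in $(x,z)$, and each guess imposes a linear inequality. Add $0\le z<W(x)$ and a guessed strict inequality between the two outputs. The result is an integer program of polynomial size, and feasibility of integer programs is in NP [16]. So the problem is in coNP.

For hardness we use Exact Cover, which is NP-complete [12]. Given $C_1,\dots,C_k\subseteq\{1,\dots,m\}$, let $f_j=\sum_{i:\,j\in C_i}x_i$. An exact cover exists exactly when $f_1=\dots=f_m=1$ has a solution in $\mathbb N^k$.

Set $f_{m+1}=0$, and define

$$o_j=1+\sum_{1\le i<j}(f_i+2),\qquad e_j=o_j+f_j\qquad(1\le j\le m+1).$$

Also set $e'_0=0$, $e'_j=o_j+1$ for $1\le j\le m$, and $W=o_{m+1}+1$. For $1\le j\le m$, the positions $e_j$ and $e'_j$ lie in $[o_j,o_{j+1})$, and they coincide exactly when $f_j=1$. For $0\le j\le m$, the term

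$$Y_j=X\big(e'_j,\ 1,\ e_{j+1}-e'_j-1,\ W-e_{j+1}-1\big)$$

transposes $e'_j$ and $e_{j+1}$. Its indices have coefficients in $\mathbb N$ of size $O(m)$.

Let $v=\mathrm{id}_W;Y_1;\dots;Y_{m-1}$. It fixes $0$ and sends $e_1$ to $e_j$, where $j$ is the least index below $m$ with $f_j\ne1$, or $j=m$ if there is none. Hence $Z=v^\dagger;Y_0;v$ transposes $0$ and $e_j$.

This transposition fails to commute with $Y_m$ exactly when $e_j=e'_m$, that is, when $f_1=\dots=f_m=1$. Therefore $Z;Y_m=Y_m;Z$ is an identity exactly when there is no exact cover. ∎

Unless NP = coNP, identities thus admit no certificates of polynomial size that can be checked in polynomial time.

## 7 Conclusion

The completeness theorem of [5] for permutations cannot be lifted to affine symbolic widths by adding finitely many rules that are sound in every PROP. Case analysis restores completeness, but the number of affine indices that it needs is $2^{\Theta(N)}$ in the worst case.

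The exponential bound counts affine forms and instances of rules of bounded size. It does not cover proofs that use induction, repeatedly instantiate large derived lemmas, or describe many affine pieces by one nested expression. Lemma 13 itself proves $H_n$ briefly, by a monotonicity argument. For such formats we have only the conditional bound of Section 6. It remains open whether indices closed under minimum and truncated subtraction admit a finite complete system, and whether there is an analogue of Theorem 12 for state-and-effect-free PROs, which have no swaps.
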